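# STEP SIZE SCHEDULES FOR ITERATED SOFT SHRINKAGE: THE SILVER EXPONENT IS OPTIMAL FOR LINEAR OPERATORS WITH AN ℓ¹-PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much iterated soft shrinkage for the Tikhonov functional $\frac12\|Ku-f\|^2+\alpha\|u\|_1$ with a linear operator $K$ can be accelerated by positive step sizes that are fixed in advance. Let $\gamma=\log_2(1+\sqrt2)\approx1.2716$. For every $q>\gamma$ and every such schedule of length $n$, we construct a finite-dimensional problem, depending on the schedule, on which the normalized error in the functional is at least $c_qn^{-q}$. The exponent $\gamma$ of the silver step sizes is therefore optimal for these problems, although the exponent $2$ is attainable without the penalty. Earlier lower bounds with this exponent need a non-quadratic smooth term. We also find the optimal exponent in the dependence on the largest permitted step size. Adaptive step size rules are not covered.

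**Key words.** sparsity constraints, iterated soft shrinkage, step size schedules, silver step sizes, lower bounds

**AMS subject classifications.** 65K10, 65J22, 90C25, 90C60

## 1. Introduction

Our starting point is a linear operator equation $Ku=f$ whose solution is expected to be sparse in a given orthonormal basis. We identify $u$ with its coefficient sequence and regularize the equation by minimizing

$$\Theta(u)=\tfrac12\|Ku-f\|^2+\alpha\|u\|_1,\qquad \alpha>0,\quad \|K\|^2\le L. \tag{1.1}$$

The standard method is iterated soft shrinkage [4],

$$u^{k+1}=\mathbb S_{\alpha/s^k}\Big(u^k-\frac1{s^k}K^*(Ku^k-f)\Big), \tag{1.2}$$

where $\mathbb S_\tau$ is componentwise soft thresholding at level $\tau$ and $1/s^k>0$ is the step size.

Lorenz, Maass, and Muoi [8] study this iteration for more general functionals, with $s^k\in[\underline s,\overline s]$. For convex problems and steps that pass a descent test, they obtain the bound $\Theta(u^n)-\Theta(u^*)\le\overline s\,\|u^0-u^*\|^2/(2n)$, where $u^*$ is a minimizer [8, Theorem 3.12]. Two accelerated versions, one of them based on [2], reach the order $n^{-2}$ [8, Theorems 5.1 and 5.4]. Their experiments show that the step sizes have a marked effect on (1.2). This raises the question of how much of the gap between $n^{-1}$ and $n^{-2}$ can be closed by step sizes alone. We answer it for *schedules*, that is, for parameters $s^0,\dots,s^{n-1}$ that may depend on $n$, $L$, and $\alpha$, but not on $K$, $f$, or $u^0$.

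Two different answers are suggested by the literature. Without the penalty, Chebyshev step sizes [12] give the order $n^{-2}$. For gradient descent on general smooth convex functions, the silver step sizes of Altschuler and Parrilo [1] give the order $n^{-\gamma}$, where

$$\rho=1+\sqrt2,\qquad\gamma=\log_2\rho .$$

Following the lower bounds in [7, 9, 10], Ye and Liu [11] proved that $\gamma$ is the optimal exponent for that class; see also [6]. Bok and Altschuler [3] extended the rate $n^{-\gamma}$ to proximal gradient methods, including (1.2). They also observed that two Chebyshev steps can fail to be contractive when a proximal mapping is interposed.

The lower bounds just mentioned use non-quadratic smooth functions and do not apply to (1.1). To our knowledge, the best lower bound for (1.1) with unrestricted steps was the classical one of order $n^{-2}$. For bounded steps, the estimates for quadratics in [10] correspond, up to a logarithm, to $q=2$ in (1.3) below.

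We prove that for every $q>\gamma$ and every schedule with $s^k\ge\underline s$, where $0<\underline s\le L$, there is a finite-dimensional problem (1.1) with

$$\Theta(u^n)-\Theta(u^*)\ \ge\ c_q\,L\|u^0-u^*\|^2\max\Big\{\frac1{n^{q}},\ \frac1n\Big(\frac{\underline s}{L}\Big)^{1-1/q}\Big\}. \tag{1.3}$$

The problem and its dimension depend on the schedule, while $c_q>0$ depends only on $q$. A suitable schedule satisfies the reverse inequality with $q=\gamma$ on all problems. Thus, as far as the exponents are concerned, a linear operator with an $\ell^1$-penalty is as hard as an arbitrary smooth convex discrepancy term.

Three ideas are taken from the smooth case. These are the use of selected long steps to pass from one coordinate to the next [9], a recursion for selecting these steps [7, 11], and the bending of the path just before a selected step [11].

The new difficulty is that the only nonlinearity in (1.2) is treated implicitly. It can act on other coordinates only through $K$, and this coupling creates residuals that are multiplied by factors such as $1-L/s^k$. An arbitrary schedule gives no control over their products. We resolve this by an alternative. If some product is very large, it can itself be used to amplify the error. If not, (1.2) can be made to follow the *explicit* subgradient method for a suitable polyhedral function.

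Section 2 introduces the basic constructions and treats the first case. Section 3 relates (1.2) to the subgradient method, and Section 4 supplies the polyhedral function. The lower bound is proved in Section 5 and the matching upper bound in Section 6.

## 2. The basic constructions

By scaling we take $L=1$, and we write $h_k=L/s^k$. The schedule $h_0,\dots,h_{n-1}>0$ is fixed. For $-1\le t<t'\le n$ we put

$$W(t,t')=1+\sum_{t<k<t'}h_k .$$

### 2.1. Hinge problems

It is convenient to work with a coordinate-free form of (1.1).

DEFINITION 2.1. *A hinge problem on a finite-dimensional Euclidean space consists of an initial value with $\|u^0\|\le1$ and a functional*

$$\Psi(u)=\tfrac12\langle Au,u\rangle+\sum_j\Delta_j\big(\langle\nu_j,u\rangle-\beta_j\big)_+ .$$

*Here $A$ is symmetric with $0\le A\le I$, the normals $\nu_j$ are orthonormal, the slopes $\Delta_j$ are positive, and the offsets $\beta_j$ are nonnegative. A unit vector orthogonal to all normals is called free.*

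Note that $\Psi\ge0=\Psi(0)$. The proximal gradient iterates are uniquely characterized by

$$u^{k+1}=u^k-h_k\Big(Au^k+\sum_jp_j^k\nu_j\Big), \tag{2.1}$$

where $p_j^k\in[0,\Delta_j]$ equals $0$ if $\langle\nu_j,u^{k+1}\rangle<\beta_j$ and equals $\Delta_j$ if $\langle\nu_j,u^{k+1}\rangle>\beta_j$. Explicitly, $h_kp_j^k$ is the projection of $\langle\nu_j,u^k-h_kAu^k\rangle-\beta_j$ onto $[0,h_k\Delta_j]$. Let $\mathcal E$ be the supremum of $\Psi(u^n)$ over all hinge problems.

LEMMA 2.2. *Let $\alpha>0$ and $0<E<\mathcal E$. There are an invertible matrix $K$ with $\|K\|\le1$, data $f$, and $u^0\ne u^*$ such that the iteration (1.2) satisfies $\Theta(u^n)-\Theta(u^*)\ge E\|u^0-u^*\|^2$.*

*Proof.* Take a hinge problem with $\Psi(u^n)>E$. Complete its normals to an orthonormal basis, and give the new basis vectors hinges whose offsets are never reached. The value $\Psi(u^n)$ depends continuously on $A$ and on the slopes. We may therefore assume that $A$ is positive definite and that $\Delta_j=2\alpha'\sqrt{m_j}$ with some $\alpha'>0$ and positive integers $m_j$.

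Let $\iota$ be the isometry that maps the $\nu_j$ to the normalized indicator vectors of disjoint groups of $m_j$ coordinates. Put $\tilde A=\iota A\iota^*+I-\iota\iota^*$ and $\tilde\beta=\iota\sum_j\beta_j\nu_j$. The functional

$$\tfrac12\langle\tilde Az,z\rangle+2\alpha'\sum_l(z_l-\tilde\beta_l)_+$$

equals $\Psi(u)$ at $z=\iota u$. Its iterates are $\iota u^k$, and its unique minimizer is $0$.

Substitute $z=u+\tilde\beta$ and use $2x_+=|x|+x$. Since $K=\tilde A^{1/2}$ is invertible, completing the square gives (1.1) with the parameter $\alpha'$, up to a constant. Finally, multiply $f$, $u^0$, and $\alpha'$ by $\alpha/\alpha'$. ∎

### 2.2. Jumps and clocks

We build hinge problems successively. To *adjoin a coordinate with eigenvalue $\lambda$* means to add a new orthogonal unit vector that is an eigenvector of $A$ for $\lambda$. The initial value has no component along it.

DEFINITION 2.3. *A hinge problem has a jump of height $X>0$ at step $t$ if some free vector $\xi$ satisfies*

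$$\langle\xi,u^{t+1}\rangle\ge X+\max\{0,\langle\xi,u^0\rangle,\dots,\langle\xi,u^t\rangle\}.$$

*We denote by $J(t)$ the supremum of these heights over all hinge problems, and we set $J(-1)=1$.*

A jump can be converted into a steady motion, whatever the original coordinates do afterwards.

LEMMA 2.4. *Let $-1\le t<n$, $0<X<J(t)$, $W\ge1$, and $V=X/(20W)$. There is a hinge problem with a free vector $\chi$ and the following property. For each $k>t$, add any term $-h_k\sigma_k\chi$ with $\sigma_k\ge0$ to the right-hand side of (2.1). Then $\chi_k=\langle\chi,u^k\rangle$ vanishes for $k\le t+1$. For all $k>t$ with $W(t,k)\le W$ we have*

$$\Psi(u^k)\ge\frac{X^2}{144W}\qquad\text{and, if }k<n,\qquad\chi_{k+1}-\chi_k\ge h_k(V-\sigma_k).$$

*Proof.* For $t\ge0$, take a problem with a jump of height $X$, and let $\beta$ be the maximum in Definition 2.3. Adjoin $\xi_0$ and $\xi_1$ with eigenvalues $0$ and $1/(2W)$. Add the hinge with normal $(\xi-\xi_0-\xi_1)/\sqrt3$, offset $\beta/\sqrt3$, and slope $X/(\sqrt3h_t)$. It does not act before step $t$, and it acts with its full slope in step $t$. Hence $u^{t+1}$ has the component $X/3$ along both $\xi_0$ and $\xi_1$. For $t=-1$, use only these two coordinates and $u^0=X(\xi_0+\xi_1)/3$.

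The vector $\chi=(\xi_0-\xi_1)/\sqrt2$ is free. Both the new hinge and the added terms can only increase $y_k=\langle\xi_1,u^k\rangle$, so $y_{k+1}\ge(1-h_k/(2W))y_k$. Thus $y_k\ge X/6$ whenever $k>t$ and $W(t,k)\le W$. The assertions follow from $\Psi(u^k)\ge y_k^2/(4W)$ and

$$\chi_{k+1}-\chi_k=h_k\Big(\frac{y_k}{2\sqrt2\,W}-\sigma_k\Big).\qquad∎$$

We call $\chi$ a clock. Taking $\sigma_k=0$ gives, for $t<t'<n$ and for $t<n$, respectively,

$$J(t')\ge\frac{h_{t'}}{20\,W(t,t')}\,J(t),\qquad\mathcal E\ge\frac{J(t)^2}{144\,W(t,n)}. \tag{2.2}$$

The factor $20$ in (2.2) is too large to yield the exponent $\gamma$. Sections 3 and 4 replace it, along a chain of long steps, by a factor close to $1$.

### 2.3. Amplification by a single eigenvalue

For an interval $I$ of indices, let $\Pi(I)\ge1$ be the largest modulus of $\prod_k(1-h_k)$ over the subintervals of $I$, including the empty one.

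LEMMA 2.5. *Let $t<t_1\le t_2<n$, $I=\{t_1,\dots,t_2\}$, and $W\ge W(t,t_2+1)$. If $\Pi(I)\ge8W$, then some $t'\in I$ satisfies*

$$J(t')\ge\frac{\Pi(I)}{720\,|I|\,W(1+\log W)}\,J(t).$$

*Proof.* Let $\{k_1,\dots,k_2\}$ be a shortest subinterval realizing $\Pi=\Pi(I)$. Then $h_{k_1}>2$. Take the clock of Lemma 2.4 and put $\Delta=V/(6(1+\log W))$. Adjoin $\xi_2$ and $\xi_3$ with eigenvalues $1$ and $0$. Add the hinge with normal $(\chi+\xi_2+\xi_3)/\sqrt3$, offset $\chi_{k_1}/\sqrt3$, and slope $\sqrt3\Delta$.

This hinge does not act before step $k_1$. Write its multiplier as $\sqrt3\sigma_k$ with $0\le\sigma_k\le\Delta$. Put $a_k=\langle\xi_2,u^k\rangle+\Delta$ and $\tau_k=h_{k_1}+\dots+h_k$. Then

$$a_{k_1}=\Delta,\qquad a_{k+1}=(1-h_k)a_k+h_k(\Delta-\sigma_k),\qquad|\langle\xi_3,u^{k+1}\rangle|\le\Delta\tau_k .$$

If $\sigma_k<\Delta$, then $u^{k+1}$ is not beyond the offset. The clock has advanced by at least $(V-\Delta)\tau_k$, so in this case

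$$a_{k+1}\le\Delta-(V-2\Delta)\tau_k\le-V\tau_k/2.$$

In every step we therefore have

$$|1-h_k|\,|a_k|\le|a_{k+1}|\Big(1+\frac{2\Delta h_k}{V\tau_k}\Big).$$

Since $\sum_kh_k/\tau_k\le1+\log W$, this gives $|a_{k_2+1}|\ge e^{-1/3}\Delta\Pi\ge\Delta\Pi/2$.

The vectors $\pm(\xi_2-\xi_3)/\sqrt2$ are free. Along one of them, the iterates vanish up to $u^{k_1}$ and then reach at least $(\Delta\Pi/2-\Delta-\Delta W)/\sqrt2\ge\Delta\Pi/6$. One of the at most $|I|$ steps in between raises the running maximum by at least $\Delta\Pi/(6|I|)$. Let $X\to J(t)$. ∎

## 3. Soft shrinkage as a subgradient method

We now consider a window of consecutive steps, relabeled as $h_0,\dots,h_{w-1}$. Put $t_k=h_0+\dots+h_{k-1}$ and

$$\Pi_0=1,\qquad\Pi_{k+1}=\max\{1,|1-h_k|\Pi_k\}.$$

Then $\Pi=\max_k\Pi_k$ is the quantity of Section 2.3 for this window.

### 3.1. Regular polyhedral functions

On $\mathbb R^d$, let

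$$\varphi(x)=\langle g,x\rangle+\sum_{j\in\Lambda}\ell_j(x)_+,\qquad\ell_j(x)=\langle a_j,x\rangle-\beta_j,\quad\beta_j\ge0 .$$

The vectors $a_j$ need not be orthogonal. The *path* of $\varphi$ is the explicit subgradient iteration

$$\bar x^0=0,\qquad\bar x^{k+1}=\bar x^k-h_k\Big(g+\sum_j\bar\sigma_j^ka_j\Big),$$

where $\bar\sigma_j^k=1$ if $\ell_j(\bar x^k)>0$ and $\bar\sigma_j^k=0$ otherwise.

DEFINITION 3.1. *Let $C_0\ge1$ and $T>0$. We call $\varphi$ $C_0$-regular at scale $T$ if $t_w/T$, $|\Lambda|$, $\|g\|$, and all $\|a_j\|$ are at most $C_0$, and if $\{0,\dots,w-1\}$ splits into at most $C_0$ intervals, on each of which the following holds.*

1. *For every $j$, with at most one exception, $\ell_j(\bar x^k)$ has constant sign and modulus at least $T/C_0$.*
2. *For the exceptional $j$, the sequence $\ell_j(\bar x^k)$ is monotone. For every $\varrho>0$, the steps $h_k$ with $|\ell_j(\bar x^k)|\le\varrho$ add up to at most $C_0\varrho$.*

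Fix such a function and a number $\zeta\in(0,1)$. In this section, $C$ denotes constants that depend only on $C_0$. We assume that

$$\Pi\le\varepsilon_*T^2, \tag{3.1}$$

where $\varepsilon_*$ is sufficiently small in terms of $C_0$ and $\zeta$. Since $\Pi\ge1$, this makes $T$ large.

Put $\theta=(\zeta T)^{-1/2}$ and $\Delta=1/\theta$, and let $G$ be the matrix with rows $\theta a_j^{\top}$. For $(y,\hat y)\in\mathbb R^d\times\mathbb R^\Lambda$, consider

$$\tfrac12\big\langle(I+GG^{\top})^{-1}(Gy-\hat y),\,Gy-\hat y\big\rangle+\Delta\sum_j(\hat y_j-\theta\beta_j)_++\langle g,y\rangle . \tag{3.2}$$

The matrix of the quadratic term is an orthogonal projection. So (3.2) is a hinge functional plus a linear term. We iterate from $(0,0)$ and denote the multipliers by $p^k\in[0,\Delta]^\Lambda$. Put

$$D=(I+G^{\top}G)^{-1},\qquad r^k=G(y^k+g)-\hat y^k,\qquad x^k=y^k-DG^{\top}r^k,\qquad\sigma^k=\theta p^k .$$

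A direct calculation gives $y^{k+1}=y^k-h_kD(g+G^{\top}r^k)$ and

$$r^{k+1}=(1-h_k)r^k+h_kp^k,\qquad x^{k+1}=x^k-h_kD\Big(g+\sum_j\sigma_j^ka_j\Big). \tag{3.3}$$

The argument of the $j$th hinge is

$$\hat y_j^k-\theta\beta_j=z_j^k-r_j^k+e_j^k,\qquad\text{where}\quad z_j^k=\theta\ell_j(x^k),\quad e^k=G(g+DG^{\top}r^k). \tag{3.4}$$

Since $0\le\sigma_j^k\le1$, there is $v=C\theta$ such that $|r_j^0|\le v$, $z_j^0\le v$, and

$$|z_j^{k+1}-z_j^k|\le vh_k,\qquad|e_j^k|\le\tfrac v2\big(1+\theta\|r^k\|_\infty\big). \tag{3.5}$$

We may assume $v\theta\le\frac12$.

### 3.2. Some properties of the iteration

We first bound the residuals. Let

$$Y_k=20\,v\,\Pi_k\exp(vt_k/\Delta).$$

LEMMA 3.2. *We always have $-Y_k\le r_j^k\le\Delta+Y_k$. If $z_j^k\le0$, then $|r_j^k|\le Y_k$. If $z_j^k\ge\Delta$, then $|r_j^k-\Delta|\le Y_k$.*

*Proof.* We drop the indices and mark the next iterate by $+$. Let $c$ be the projection of $z$ onto $[0,\Delta]$. The scalar recursion for $r$ and the rule for $p$ are invariant under the reflection

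$$(r,z,p,e)\mapsto(\Delta-r,\ \Delta-z,\ \Delta-p,\ -e).$$

We prove by induction, for all $j$ simultaneously, that

$$r\le\Delta+Y,\qquad r\le\max\{(1+c/\Delta)Y,\ 2c+2v\}, \tag{3.6}$$

together with the reflected inequalities. These imply the lemma, and they hold for $k=0$. By symmetry, it suffices to derive (3.6) for the next iterate.

We have $Y^+\ge|1-h|(1+vh/\Delta)Y$. Since $h\le2\Pi_{k+1}$, we also have $v(1+2h)\le Y^+/4$. The induction hypothesis and (3.3) give $\|r^+\|_\infty\le(1+2h)\Delta+Y^+$. Hence (3.5) yields

$$vh+|e^+|\le Y^+/2 .$$

Suppose that $p=0$, so that $r^+=(1-h)r$. If $h>1$, then $r\ge-Y$ gives $r^+\le Y^+$. If $h\le1$, multiply (3.6) by $1-h$. Because $c\le c^++vh$, we have

$$(1-h)(1+c/\Delta)Y\le(1+c^+/\Delta)Y^+,\qquad(1-h)(2c+2v)\le2c^++2v .$$

In both cases (3.6) persists.

Suppose that $p>0$. Then $r^+\le z^++e^+$ by (3.4). If $\min\{z,z^+\}\le\Delta$, then $z^+\le c^++vh$. Thus $r^+\le c^++Y^+/2$, which implies (3.6). Otherwise $c=c^+=\Delta$, and the induction hypothesis gives $|r-\Delta|\le Y$. From $p\le\Delta$ we obtain

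$$r^+\le\Delta+(1-h)(r-\Delta)\le\Delta+Y^+\le\max\{2Y^+,2\Delta\}.\qquad∎$$

The residuals may be large enough to carry $\hat y_j$ to its offset even when $x^k$ is far from the hyperplane $\ell_j=0$. The next lemma shows that the total effect of these contacts is small.

LEMMA 3.3. *Under (3.1), the following statements hold.*

1. *For all $k$, we have $\|y^k-x^k\|\le\zeta T$ and $\big\|x^k+\sum_{l<k}h_l(g+\sum_j\sigma_j^la_j)\big\|\le\zeta T$.*
2. *If $\ell_j(x^k)\le-2\zeta T$ for $k_1\le k\le k_2<w$, then $\sum_{k=k_1}^{k_2}h_k\sigma_j^k\le\zeta T$. If instead $\ell_j(x^k)\ge2\zeta T$ for these $k$, then $\sum_{k=k_1}^{k_2}h_k(1-\sigma_j^k)\le\zeta T$.*

*Proof.* Let $Y_*=\max_kY_k$. We have $\theta Y_*\le Ce^{C/\zeta}\varepsilon_*T/\zeta$, so $(1+\theta Y_*)/T\to0$ as $\varepsilon_*\to0$. By Lemma 3.2 and (3.5), both $\|y^k-x^k\|$ and $|e_j^k|/\theta$ are at most $C(1+\theta Y_*)\le\zeta T$. Moreover, $\|x^0\|$ and $\|D-I\|$ are at most $C\theta^2$. This proves the first statement.

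Note that $\theta\zeta T=\Delta$. The first hypothesis of the second statement thus gives $z_j^k\le0$ and $z_j^k+e_j^k\le0$. The other hypothesis gives the reflected inequalities, so we treat only the first.

Let $k_1\le k<k_2$. If $p_j^k>0$, then $r_j^{k+1}\le0$ by (3.4). Whether or not $p_j^k$ vanishes, (3.3) therefore gives

$$|r_j^{k+1}|=|1-h_k|\,|r_j^k|-h_kp_j^k .$$

Put $P_k=\prod_{k_1\le l<k}|1-h_l|$, divide by $P_{k+1}$, and sum. Once $P_{k+1}=0$, the remaining residuals and multipliers in this sum vanish. We obtain

$$\sum_{k_1\le k<k_2}h_kp_j^k\le|r_j^{k_1}|\max_kP_k\le Y_{k_1}\max_kP_k\le Y_* .$$

For the last step, (3.3) and Lemma 3.2 give $h_{k_2}p_j^{k_2}\le\Delta+2Y_*$. Thus $\sum_kh_k\sigma_j^k\le1+3\theta Y_*\le\zeta T$. ∎

THEOREM 3.4. *Let $\varphi$ be $C_0$-regular at scale $T$, and let $\zeta$ be sufficiently small in terms of $C_0$. If (3.1) holds with a sufficiently small $\varepsilon_*=\varepsilon_*(C_0,\zeta)$, then $\|y^k-\bar x^k\|\le C\zeta T$ for $0\le k\le w$.*

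*Proof.* Put $E_k=\sum_j\sum_{l<k}h_l|\sigma_j^l-\bar\sigma_j^l|$. By Lemma 3.3, $\|x^k-\bar x^k\|\le C_0E_k+\zeta T$, and it suffices to show $E_k=O(\zeta T)$. We go through the intervals of Definition 3.1 in order. The implied constant may grow each time, but there are at most $C_0$ intervals.

Suppose that $E_{k_1}=O(\zeta T)$ at the first index $k_1$ of an interval. Let $k_2$ be the last index of this interval such that $|\ell_j(x^k)-\ell_j(\bar x^k)|\le T/(2C_0)$ for all $j$ and all $k_1\le k\le k_2$. By Lemma 3.3, each non-exceptional $j$ adds at most $\zeta T$ to $E$ in the steps $k_1,\dots,k_2$. For the exceptional $j$ and these $k$, it follows that

$$\ell_j(x^k)-\ell_j(\bar x^k)=-\|a_j\|^2\sum_{k_1\le l<k}h_l(\sigma_j^l-\bar\sigma_j^l)+O(\zeta T).$$

Assume that $\ell_j(\bar x^k)$ increases; the other case is symmetric. While $\bar\sigma_j^l=0$, the terms of the sum are nonnegative. Hence $\ell_j(x^k)\le-2\zeta T$ on the initial interval where $\ell_j(\bar x^k)\le-C\zeta T$. By Lemma 3.3 and Condition 2 of Definition 3.1, all steps with $\bar\sigma_j^l=0$ together contribute $O(\zeta T)$.

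The later terms of the sum are nonpositive. Hence $\ell_j(x^k)\ge2\zeta T$ as soon as $\ell_j(\bar x^k)\ge C\zeta T$, and the same reasoning applies to the steps with $\bar\sigma_j^l=1$. Thus $E_{k_2+1}=O(\zeta T)$. For small $\zeta$, this also shows that $k_2$ is the end of the interval. ∎

## 4. A chain of long steps

We now assume that the window has the form

$$b_0,\ (\text{gap }1),\ b_1,\ (\text{gap }2),\ \dots,\ (\text{gap }m),\ b_m,\qquad b_i,\tau_i\in[T/M,\,MT]. \tag{4.1}$$

Here $m\ge1$, each $b_i$ is a single step, and gap $i$ consists of arbitrary steps with sum $\tau_i$. For $\kappa>1$, put

$$Q=b_0\prod_{i=1}^m\frac{b_i}{\kappa\tau_i}.$$

In the following construction, the step $b_{i-1}$ overshoots along the coordinate vector $e_i$. The path returns during gap $i$ and, at the very end, turns towards $e_{i+1}$ with almost no loss of speed. This turn is the idea of [11]. We have to produce it with a bounded number of hinges, each of which is crossed transversally.

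LEMMA 4.1. *There are $C_0=C_0(\kappa,M,m)$ and a function $\varphi$ on $\mathbb R^{m+1}$ with $g=-e_1$ that is $C_0$-regular at scale $T$ and whose path satisfies*

$$\bar x_1^k\le b_0\quad\text{for all }k,\qquad\bar x_{m+1}^w-\max_{k<w}\bar x_{m+1}^k\ge Q .$$

*Proof.* Choose $N\ge3$ such that $\psi=\pi/(2N)$ satisfies $\cos^N\psi>1/\kappa$. Let $\eta>0$ be small. The positive constants $c$, $C$ and those implied by $O$ and $\asymp$ depend on $\kappa,M,m$, but not on $\eta$.

*The velocities.* For $1\le i\le m$ and $1\le l\le N$, put

$$\omega=(1-\eta^2)\cos\psi,\qquad\varepsilon_i=\eta^{2(m-i)+3},\qquad\lambda_l=\eta^{2m+3l}T,$$

$$D_1=b_0,\qquad\delta_i=(1-\varepsilon_i)D_i/\tau_i,\qquad D_{i+1}=\omega^N\delta_ib_i .$$

Then $D_i\asymp T$, $\delta_i\asymp1$, $\varepsilon_i=\eta^2\varepsilon_{i+1}$, and $\lambda_1=\eta^2\varepsilon_1T$. Define

$$v_i^0=-\delta_i\Big(e_i+\frac{\varepsilon_i}\eta e_{i+1}\Big),\qquad v_i^l=\delta_i\omega^l\big(-\cos(l\psi)e_i+\sin(l\psi)e_{i+1}\big),\qquad a_i^l=v_i^{l-1}-v_i^l .$$

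We have

$$\begin{aligned}a_i^l&=-\delta_i\omega^{l-1}\sin\psi\,\big(\sin(l\psi)e_i+\cos(l\psi)e_{i+1}\big)+O(\eta^2),\\ a_i^N&=\delta_i\omega^{N-1}\big(-\sin\psi\,e_i+\eta^2\cos\psi\,e_{i+1}\big).\end{aligned} \tag{4.2}$$

For $l'<l$, the first formula gives $\langle a_i^l,v_i^{l'}\rangle\ge c$. A direct calculation, using $\varepsilon_i/\eta\le\eta^2$ for $l=1$, gives $\langle a_i^l,v_i^l\rangle\ge\delta_i^2\omega^{2l-1}\eta^2(\cos\psi-\sin\psi)$. Hence

$$\langle a_i^l,v_i^{l'}\rangle\ge c\eta^2\qquad(0\le l'\le l). \tag{4.3}$$

*The path.* Choose turning times $t_i^l$ that precede the end of gap $i$ by an amount in $[\lambda_l,2\lambda_l]$ and satisfy

$$|t_k-t_i^l|\ge\frac{\lambda_N}{4t_w}\,h_k\qquad\text{for all }k<w. \tag{4.4}$$

This is possible because (4.4) excludes a set of measure at most $\lambda_N/2$.

Define a polygon $\bar x(t)$ with $\bar x(0)=0$ and vertices $\bar x^k=\bar x(t_k)$ as follows. The step $b_0$ has velocity $e_1$. A step of gap $i$ has velocity $v_i^l$, where $l$ is the number of turning times of this gap that precede its start. The step $b_i$ has velocity $v_i^N$ and thus moves by $D_{i+1}e_{i+1}$.

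Clearly $\bar x_1^k\le b_0$. The last coordinate is at most $O(\lambda_1)$ before the last step and equals $D_{m+1}-O(\eta^2T)$ after it. By the choice of $N$, the asserted inequalities hold for small $\eta$. It remains to find $\varphi$.

*The signs.* Let $P_i$ be the vertex at which the step $b_i$ starts. We call a vertex $\bar x^k$ with $k<w$ early for $i$ if it comes no later than $P_{i-1}$, late for $i$ if it comes after $P_i$, and current otherwise. The velocity in gap $i$ differs from $v_i^0$ only for a time $O(\lambda_1)$. The components $X,Y,Z$ of $\bar x^k-P_i$ along $e_i,e_{i+1},e_{i+2}$ (with $Z=0$ for $i=m$) therefore satisfy

$$\begin{array}{llll}\text{early:}&-X\asymp\varepsilon_iT,&Y\asymp\varepsilon_iT/\eta,&Z=0,\\ \text{current:}&X\ge0,&|Y|\le C\varepsilon_iT/\eta,&Z=0,\\ \text{late:}&X=0,&Y\ge c\varepsilon_{i+1}T,&Z\ge-C\varepsilon_{i+1}T/\eta .\end{array} \tag{4.5}$$

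The bounds for $Y$ and $Z$ in the last line also hold for $i=0$.

Put $\ell_i^l(x)=\langle a_i^l,x-\bar x(t_i^l)\rangle$, and note that $\bar x(t_i^l)=P_i+O(\lambda_1)$. By (4.2) and (4.5), all early and late vertices satisfy

$$\ell_i^l\le-c\varepsilon_iT\quad(l<N),\qquad\ell_i^N\ge c\varepsilon_iT .$$

In gap $i$, (4.3) shows that $\ell_i^l(\bar x(t))$ increases at a rate of at least $c\eta^2$ until $t_i^{l+1}$, or until the end of the gap if $l=N$. After $t_i^{l+1}$, only a time $2\eta^3\lambda_l$ remains, so the value stays above $c\eta^2\lambda_l$. At the current vertices, $\ell_i^l(\bar x^k)$ thus has the sign of $t_k-t_i^l$, and

$$|\ell_i^l(\bar x^k)|\ge c\eta^2\min\{|t_k-t_i^l|,\lambda_l\}. \tag{4.6}$$

Next, put $g_0=-e_1$ and $g_i=a_i^N-v_i^0$ for $i\ge1$. By (4.2), the vector $g_i$ has a positive component $\asymp1$ along $e_i$ and a positive component $O(\eta^2)$ along $e_{i+1}$. Let $0\le i<m$. By (4.5), the quantity $\langle g_{i+1}-g_i,\bar x^k-P_i\rangle$ is at most $C\eta\varepsilon_{i+1}T$ up to the vertex $P_i$, and at least $c\varepsilon_{i+1}T$ at the late vertices. There is therefore an affine function $\ell_{i+1}^0$ with gradient $g_{i+1}-g_i$ that is negative at the former vertices and positive at the latter, with modulus at least $c\varepsilon_{i+1}T$.

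*The function.* Set

$$\varphi(x)=-x_1+\sum_{i=1}^m\Big(\sum_{l=0}^{N-1}\ell_i^l(x)_++\big(-\ell_i^N(x)\big)_+\Big).$$

All hinges are inactive at $0$, so the offsets are positive and $\nabla\varphi(0)=-e_1$. At a vertex that is current for $i$ and follows exactly $l$ turning times of gap $i$, the signs found above give

$$\nabla\varphi=g_i-a_i^N+a_i^1+\dots+a_i^l=-v_i^l .$$

Hence the polygon is the path of $\varphi$.

Now fix $\eta$. Cut the index set after each step $b_i$ and wherever $t_k$ passes one of the times $t_i^l\pm\lambda_N/3$. Condition 1 of Definition 3.1 follows from the bounds above. The exception is the hinge belonging to $\ell_i^l$ on the interval where $|t_k-t_i^l|\le\lambda_N/3$, and there $\ell_i^l(\bar x^k)$ is monotone. By (4.4), the steps with $|t_k-t_i^l|\le\varrho$ add up to at most $(2+4t_w/\lambda_N)\varrho$. Together with (4.6), this gives Condition 2. ∎

We return to the original numbering of the steps and start this chain by means of a clock.

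LEMMA 4.2. *There is $\varepsilon_*=\varepsilon_*(\kappa,M,m)>0$ with the following property. Let $I=\{t',\dots,t\}$ be a window of the form (4.1) with $\Pi(I)\le\varepsilon_*T^2$. If $t''<t'$ and $W\ge W(t'',t+1)$, then*

$$J(t)\ge\frac{Q}{160\,W}\,J(t'').$$

*Proof.* Both $b_0/T$ and $Q/T$ are bounded below in terms of $\kappa,M,m$. By Lemma 4.1 and Theorem 3.4, we can therefore arrange that $\|y^k-\bar x^k\|\le\min\{b_0,Q/4\}$. Then $y_1^k\le2b_0$, and the last step raises the running maximum of $y_{m+1}^k$ by at least $Q/2$.

Take the clock of Lemma 2.4 at $t''$ and put $\sigma=V/4$. Multiply $g$, the slopes, and the offsets of (3.2) by $\sigma$. This multiplies the iterates by $\sigma$. Form the direct sum of the clock problem and the scaled functional (3.2) without its linear term. Add the hinge with normal $(\chi-e_1)/\sqrt2$, offset $\chi_{t'}/\sqrt2$, and slope $\sqrt2\sigma$. The new coordinates stay at zero before step $t'$.

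We claim that the last hinge acts with its full slope throughout $I$. With this choice of multiplier, it supplies exactly the missing linear term $-\sigma e_1$ and exerts the force $\sigma$ on the clock. After every step of $I$, its argument is then at least

$$\big((V-\sigma)b_0-2\sigma b_0\big)/\sqrt2>0 .$$

So this choice satisfies (2.1), and the claim follows by uniqueness. The free vector $e_{m+1}$ gives a jump of height $\sigma Q/2=XQ/(160W)$ at step $t$. ∎

## 5. The lower bound

### 5.1. Selecting the long steps

The silver exponent enters through the next lemma. It is a version of the recursion in [7, 11], which splits an extremal schedule at a selected step. We include a proof for the form that we need.

Consider a row $\mu_0,b_1,\mu_1,\dots,b_l,\mu_l$ of positive numbers. Deleting the $b_i$ with $i\in S$ cuts the row into $|S|+1$ pieces. Let $\operatorname{cost}(S)$ be the product of the sums of these pieces, multiplied by $\prod_{i\in S}(\kappa/b_i)$.

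LEMMA 5.1. *If $q'>\gamma$ and $\kappa=4^{q'-\gamma}$, then $\min_S\operatorname{cost}(S)\le\big(\sum_i\mu_i^{1/q'}\big)^{q'}$.*

*Proof.* We first show that

$$x^{q'}+(1-x)^{q'}+\kappa\,x^{q'}(1-x)^{q'}\le1\qquad(0\le x\le1). \tag{5.1}$$

Since $x(1-x)\le\frac14$, it suffices to prove $\phi(x)+\phi(1-x)\le\log2$ for $\phi(x)=\log(1+x^\gamma)$. Equality holds at $0$ and at $\frac12$. We have $\gamma/\phi'(x)=x^{1-\gamma}+x$. Thus $1/\phi'(x)-1/\phi'(1-x)$ is convex on $(0,\frac12]$, positive near $0$, and zero at $\frac12$. So $\phi(x)+\phi(1-x)$ first decreases and then increases on $[0,\frac12]$, and (5.1) follows.

We use induction on $l$, the case $l=0$ being trivial. Fix the $\mu_i$ and regard $U=\min_S\operatorname{cost}(S)$ as a function of $b\in[0,\infty)^l$, where deleting a zero has infinite cost. This function is continuous. It tends to zero at infinity, as is seen by deleting, along a subsequence, exactly the entries that tend to infinity. We may therefore assume that $b$ maximizes $U$.

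Deleting one more entry $b_i$ multiplies the cost by $\kappa xy/(b_i(x+y+b_i))$, where $x,y$ are the sums of the two new pieces. This factor increases strictly with $x$ and $y$. Hence sets of finite cost satisfy

$$\operatorname{cost}(S\cap S')\operatorname{cost}(S\cup S')\le\operatorname{cost}(S)\operatorname{cost}(S'),$$

with strict inequality if $S$ and $S'$ are disjoint and nonempty. So the optimal sets are closed under intersection, and any two nonempty ones meet.

The empty set is optimal. Otherwise some $i$ would belong to all optimal sets, and slightly decreasing $b_i$ would increase $U$. Some nonempty set is also optimal, since otherwise slightly increasing $b_1$ would increase $U$.

Let $S_0$ be the smallest nonempty optimal set. If it contained two indices, we could slightly change the two entries so that their sum increases and their product decreases. This would increase the cost of every optimal set. Thus $S_0=\{i\}$ for some $i$.

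Let $x,y$ be the sums to the left and to the right of $b_i$. Then $U=x+y+b_i=\kappa xy/b_i$, so

$$1=\frac xU+\frac yU+\kappa\frac{xy}{U^2}.$$

Because $\{i\}$ is optimal, $x$ and $y$ are the minimal costs of the two shorter rows. By induction, $x^{1/q'}+y^{1/q'}\le\sum_j\mu_j^{1/q'}$. Finally, the last display and (5.1) exclude $U^{1/q'}>x^{1/q'}+y^{1/q'}$. ∎

We can now combine the two cases of the alternative.

LEMMA 5.2. *For $q>\gamma$ and $\Gamma\ge1$, there are $R\ge1$ and $T_0\ge1$ with the following property. Let $T\ge T_0$ and $a=R^{-q}T$. Let $-1\le t''<t'<t<n$ with $h_{t'},h_t\ge T$. Assume that*

1. *$W(t'',t')+W(t',t)\le120\,T$,*
2. *there are at most $24\,T^{1/q}$ steps strictly between $t'$ and $t$,*
3. *at most $24R$ of these steps exceed $a$,*
4. *the others add up to at most $120Ra$.*

*Then $J(t)\ge\Gamma J(t'')$.*

*Proof.* Put $B=2400^2\,\Gamma$. If $h_{t'}$ or $h_t$ is at least $BT$, two applications of (2.2) prove the claim. Otherwise, $W=3BT$ satisfies $W\ge W(t'',t+1)$.

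Let $q'=(q+\gamma)/2$ and $\kappa=4^{q'-\gamma}$. We apply Lemma 5.1 to the steps between $t'$ and $t$. The $b_i$ are the steps exceeding $a$, and each $\mu_i$ is $a$ plus the sum of the corresponding, possibly empty, run of smaller steps. By Hölder's inequality, some set $S$ has

$$\operatorname{cost}(S)\le(25R)^{q'-1}\cdot145Ra=145\cdot25^{q'-1}R^{q'-q}\,T .$$

Fix $R$ so large that this is at most $T/(480\kappa B\Gamma)$.

Rename $h_{t'}$, the steps in $S$, and $h_t$ as $b_0,\dots,b_m$. Let $\tau_1,\dots,\tau_m$ be the sums of the gaps between them. Then $m\le25R$, $a\le b_i\le W$, and $\tau_i\le W$. Fix $M\ge\max\{R^q,3B\}$ such that

$$\frac{R^{-q}}{60B}\cdot\frac{MR^{-q}}{40}\cdot\frac1{60B}\ge\Gamma, \tag{5.2}$$

and require $T_0\ge M$. Let $\varepsilon_*$ be the smallest of the constants of Lemma 4.2 for $m\le25R$. With $I=\{t',\dots,t\}$, there are three cases.

- *Some $\tau_i$ is smaller than $T/M$.* Apply (2.2) from $t''$ to the step $b_{i-1}$, then to the step $b_i$, and then, if $i<m$, to $t$. The resulting factors are at least those in (5.2).

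- *$\Pi(I)>\varepsilon_*T^2$.* For large $T_0$, Lemma 2.5 applies with $|I|\le26\,T^{1/q}$. If the jump obtained there occurs before $t$, we move it to $t$ by (2.2), losing at most the factor $60B$. This gives
$$J(t)\ge c\,\frac{T^{1-1/q}}{1+\log T}\,J(t'')$$
with $c=c(q,\Gamma)>0$. The factor exceeds $\Gamma$ if $T_0$ is large.

- *Neither of these holds.* Then Lemma 4.2 applies. Each $\tau_i$ is at most the sum of the corresponding piece of the row, so
$$Q\ge\frac{b_0b_m}{\kappa\operatorname{cost}(S)}\ge480B\Gamma T=160\,W\Gamma .\qquad∎$$

### 5.2. The main result

We state the lower bound in the original scaling.

THEOREM 5.3. *For every $q>\gamma$ there is $c_q>0$ with the following property. Let $n\ge1$, $\alpha>0$, $0<\underline s\le L$, and $s^0,\dots,s^{n-1}\ge\underline s$ be given. Then there are a dimension $d$, an invertible $K\in\mathbb R^{d\times d}$ with $\|K\|^2\le L$, data $f$, and $u^0\ne u^*$ such that the iteration (1.2) satisfies*

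$$\Theta(u^n)-\Theta(u^*)\ \ge\ c_q\,L\|u^0-u^*\|^2\max\Big\{\frac1{n^{q}},\ \frac1n\Big(\frac{\underline s}{L}\Big)^{1-1/q}\Big\}.$$

*Proof.* Put $H=L/\underline s$, so that $h_k\le H$. Take $R$ and $T_0$ from Lemma 5.2 with $\Gamma=e^{600}$. Order the steps as $h_{(1)}\ge\dots\ge h_{(n)}$. Let $k_0$ be the largest $k$ with $h_{(k)}>T_0(n/k)^q$, and let $k_0=0$ if there is none. Mark the $k_0$ largest steps, denote their positions by $t_1<\dots<t_{k_0}$, and put $t_0=-1$. We claim that

$$J(t_{k_0})\ge e^{-100}. \tag{5.3}$$

This is clear for $k_0=0$. Otherwise put $T=T_0(n/k_0)^q$ and $a=R^{-q}T$. The marked steps exceed $T$, and $h_{(k)}\le T(k_0/k)^q$ for $k>k_0$. Since $q-1>\frac14$, the unmarked steps add up to at most $4Tk_0$. Hence

$$\sum_{i=1}^{k_0}W(t_{i-1},t_i)\le5Tk_0 . \tag{5.4}$$

There are at most $n\le T^{1/q}k_0$ unmarked steps. At most $Rk_0$ of them exceed $a$, and the others add up to at most

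$$\int_0^\infty\min\{a,\,T(k_0/x)^q\}\,dx\le5Rak_0 .$$

By (2.2) and the inequality $1/x\ge e^{-x}$, we always have

$$J(t_i)\ge\exp\big(-20\,W(t_{i-1},t_i)/T\big)\,J(t_{i-1}). \tag{5.5}$$

For $k_0=1$, this proves (5.3). For $k_0\ge2$, consider the $\lfloor k_0/2\rfloor\ge k_0/3$ triples $(t_{2j-2},t_{2j-1},t_{2j})$. By the four bounds above, each condition of Lemma 5.2 fails for at most $k_0/24$ triples. At least $k_0/6$ triples therefore satisfy all four conditions. We use Lemma 5.2 for these triples and (5.5) everywhere else. With (5.4), we obtain

$$J(t_{k_0})\ge\Gamma^{k_0/6}e^{-100k_0}=1,$$

which proves (5.3).

All steps after $t_{k_0}$ are unmarked, so

$$W(t_{k_0},n)\le1+\sum_{k\ge1}\min\{H,\,T_0(n/k)^q\}\le6T_0\min\{n^q,\ nH^{1-1/q}\}. \tag{5.6}$$

The theorem follows from (5.3), (5.6), the second inequality in (2.2), and Lemma 2.2. ∎

If one schedule has to serve for all $n$, the bound improves. The resulting exponent $2\gamma/(1+\gamma)\approx1.1195$ is the optimal one for smooth convex functions [11, 14]. We use the reduction of [10].

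COROLLARY 5.4. *Let $q>\gamma$, and let $(s^k)_{k\ge0}$ be an infinite positive schedule. There is $c>0$ such that, for infinitely many $n$, some finite-dimensional problem (1.1), depending on $n$, has $u^0\ne u^*$ and*

$$\Theta(u^n)-\Theta(u^*)\ge c\,L\|u^0-u^*\|^2\,n^{-2q/(1+q)}.$$

*Proof.* If the steps are bounded, Theorem 5.3 gives the order $1/n$. Otherwise, there are infinitely many $n$ with $H:=h_{n-1}=\max_{k<n}h_k\ge1$. We use the notation of the preceding proof.

If $k_0\ge1$, we may take $t_{k_0}=n-1$. Then (5.3) and (2.2) give $\mathcal E\ge c$. If $k_0=0$, then (5.6) and (2.2) give $J(n-1)\ge cH^{1/q}/n$, and hence

$$\mathcal E\ge c\max\big\{n^{-1}H^{1/q-1},\ n^{-2}H^{2/q}\big\}\ge c\,n^{-2q/(1+q)}.$$

Now apply Lemma 2.2. ∎

## 6. A matching schedule

For unrestricted steps, the exponent in Theorem 5.3 is optimal by [3, Theorem 1]. To obtain the dependence on $\underline s$ as well, we need blocks of silver type that can be repeated. We adapt the concatenation technique of [5, 13] to the composite case.

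In this section, $\Theta=F+\Phi$ is defined on a Hilbert space and has a minimizer $u^*$. The functional $F$ is convex with an $L$-Lipschitz derivative, and $\Phi$ is proper, convex, and lower semi-continuous. The iteration is the proximal gradient method, of which (1.2) is a special case. With $L=1$, define

$$\mathcal B_0=(1),\qquad\mathcal B_{j+1}=(\mathcal B_j,\ \rho^{j-1},\ \mathcal B_j).$$

The block $\mathcal B_j$ has $2^{j+1}-1$ steps. They lie in $[1/\rho,\rho^j]$ and add up to $\rho^j$.

LEMMA 6.1. *Suppose that $\mathcal B_j$ leads from $x$ to $z$, and let $T=\rho^j$. Then some $g_z\in\partial\Theta(z)$ satisfies, for all $y$,*

$$T\big(\Theta(z)-\Theta(y)\big)+\tfrac12\|z-y\|^2+\tfrac12T^2\|g_z\|^2\le\tfrac12\|x-y\|^2. \tag{6.1}$$

*Proof.* For $j=0$, take $g_z=x-z+F'(z)-F'(x)$. The functional $\frac12\|\cdot\|^2-F$ is convex with a $1$-Lipschitz derivative, so

$$F(z)\le F(x)+\langle F'(x),z-x\rangle+\tfrac12\|z-x\|^2-\tfrac12\|g_z\|^2 .$$

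Combining this with the convexity inequalities for $F$ at $x$ and for $\Phi$ at $z$ gives (6.1).

The induction step does not use the Lipschitz constant. After multiplying $\Theta$ by a constant, we may thus assume that both subblocks have sum $1$ and that the middle step is $h=1/\rho$. Let these three parts lead from $x$ to $a$, from $a$ to $b$, and from $b$ to $z$. Put

$$d=(a-b)/h,\qquad v=b-z,\qquad\delta=\Theta(a)-\Theta(z).$$

Then $d-F'(a)\in\partial\Phi(b)$. With $\epsilon=\Phi(a)-\Phi(b)-\langle d-F'(a),a-b\rangle$, convexity gives

$$\Theta(y)\ge\Theta(a)-\epsilon+\langle d,y-a\rangle,\qquad0\le\epsilon\le h\langle g_a-d,d\rangle\le\tfrac h2\big(\|g_a\|^2-\|d\|^2\big). \tag{6.2}$$

Add (6.1) for the two subblocks and $h$ times the first inequality in (6.2). This yields (6.1) with $T=\rho$, provided that

$$\sqrt2\,\delta+\tfrac12\|g_a\|^2-h\epsilon-\tfrac12h^2\|d\|^2\ge\rho\|g_z\|^2. \tag{6.3}$$

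For the second subblock, $y=z$ in (6.1) gives $\|g_z\|\le\|v\|$. The choice $y=a$ then gives $\delta\ge h\langle d,v\rangle+\|g_z\|^2$. From (6.2) with $y=z$ we get $\delta\le\epsilon+h\|d\|^2+\langle d,v\rangle$. Hence

$$\sqrt2\,\delta=\rho\delta-\delta\ge\rho\|g_z\|^2-\epsilon-h\|d\|^2 .$$

Since $h^2+2h=1$, inequality (6.3) reduces to $\frac12(\|g_a\|^2-\|d\|^2)\ge\sqrt2\,\epsilon$. This follows from (6.2). ∎

THEOREM 6.2. *Let $n\ge1$ and $0<\underline s\le L$. There is a schedule with $s^k\in[\underline s,\rho L]$ such that, for all $\Theta$ as above and with an absolute constant $C$,*

$$\Theta(u^n)-\Theta(u^*)\le C\,L\|u^0-u^*\|^2\max\Big\{\frac1{n^{\gamma}},\ \frac1n\Big(\frac{\underline s}{L}\Big)^{1-1/\gamma}\Big\}.$$

*Proof.* Let $H=L/\underline s$. Take the largest $j$ with $2^{j+1}-1\le n$ and $\rho^j\le H$. Repeat $\mathcal B_j$ as often as it fits, and fill the remaining places with $\mathcal B_0$. The steps add up to

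$$S\ge\tfrac n4(\rho/2)^j\ge c\min\{n^\gamma,\ nH^{1-1/\gamma}\}.$$

By (6.1) with $y=x$, the values of $\Theta$ at the ends of the blocks do not increase. Summing (6.1) with $y=u^*$ gives $\Theta(u^n)-\Theta(u^*)\le L\|u^0-u^*\|^2/(2S)$. ∎

REMARK 6.3.

1. Neither theorem requires the steps to pass the descent test in [8, Lemma 3.6]. The problem in Theorem 5.3 is chosen after the schedule. The theorem therefore makes no assertion about adaptive rules, such as the Barzilai–Borwein rule of [8, Section 4].
2. The lower bound concerns estimates that are uniform in the dimension and in the data. It does not exclude faster convergence on a fixed problem.
3. The constant $c_q$ in our proof is very small, and we have not proved Theorem 5.3 at the endpoint $q=\gamma$.

## 7. Conclusion

For positive step sizes fixed in advance, the optimal worst-case exponent of iterated soft shrinkage with a linear operator and an $\ell^1$-penalty is $\gamma=\log_2(1+\sqrt2)$. No such schedule attains the order $n^{-2}$ of the accelerated methods. If the steps are at most $1/\underline s$ and $n$ is large, the best constant in the $O(1/n)$ estimate is $L(\underline s/L)^{1-1/\gamma}$, up to a constant factor and an arbitrarily small change of the exponent. Our construction relies on the kink of the penalty, and it leaves open the corresponding exponents for $\ell^p$-penalties with $1<p<2$.
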